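# A short proof of the existence and convergence of ε-perturbed optimal designs in structural topology optimization with unilateral constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discrete, linearly elastic structures with cables and frictionless rigid supports, subject to finitely many load cases. For three feasible topology optimization problems (minimum compliance, stress-constrained minimum weight and minimum effective stress), Patriksson and Petersson proved that optimal designs exist. They also proved that the globally optimal designs and forces of certain ε-perturbed problems approach the optimal set as ε tends to zero. We derive all these results from one estimate: at a design that carries the load, even one with voids, the change in the equilibrium forces is at most a constant times the change in the design. The estimate follows from a comparison of signs in the virtual work equation. Beyond linear algebra, the proof needs only compactness in finite dimensions and Lagrange multipliers for linear constraints. It also dispenses with two restrictions in the original theorems.

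## 1 Introduction

### 1.1 Motivation

A topology optimization problem allows structural parts to have zero volume, and the stiffness matrix may then be singular. In computations one therefore imposes a small positive lower bound on the volumes, and needs to know that the resulting optimal designs approximate those of the original problem.

Under stress constraints this can fail, because of the singular optima first observed by Sved and Ginos [SvG68]. Cheng and Guo [ChG97] proposed relaxing the stress constraints at the same time. Patriksson and Petersson [PaP02] justified such perturbations for structures with unilateral constraints and discretized stochastic loads. Their main results are three convergence theorems (Theorems 4.2, 4.4 and 5.2) and the accompanying existence theorems (Theorems 4.1, 4.3 and 5.1). We use the numbering of their preprint of April 25, 2000.

Their proofs combine several tools:

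- the semicontinuity of an extended real-valued energy, together with energy bounds adapted to each problem;
- the convergence of displacements to a least-energy solution;
- a reformulation as an affine variational inequality, to which the error bound of Luo and Tseng [LuT92] is applied to obtain a rate of convergence for the forces.

We replace these by one elementary estimate, Theorem 3.1 below. It supplies both the closedness of the equilibrium constraint and the rate.

### 1.2 Scope

We prove the six theorems just listed, as special cases of Theorem 4.1 below. No result of [PaP02] and no error bound is used. Two refinements come at no extra cost.

1. In the stress-constrained problem, let ε be the relaxation of the force bounds and δ the lower bound on the volumes. Theorem 4.4 of [PaP02] assumes that $\delta/\varepsilon\to0$ and that $\delta/\varepsilon^2$ stays away from zero. Only the first assumption is needed.
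2. In the effective stress problem, the available volume need not be relaxed, provided that it is positive. This was suspected in the remark following Theorem 5.2 of [PaP02].

The sign argument in Section 3 is adapted from Stewart's proof [Ste89] that weighted least-squares projections are bounded uniformly over all positive diagonal weights. That bound is also due to Dikin [Dik74] and Todd [Tod90], and Vavasis [Vav94] applied it to linear equilibrium systems. Comparing two equilibria term by term through monotonicity is classical in network theory [Duf47]. Our contribution is to carry the argument over to zero volumes and unilateral laws, and to show that it suffices for the design problems. The general scheme of Section 4, compactness plus a comparison design, is standard. The shifted comparison design and the example in Section 4.3 come from [PaP02].

Petersson [Pet01] studies design–to–state continuity for trusses. The theory is extended to more general probability measures in [EPP03, EvP03], and to stationary points in [EvP05]. We know of no proof as short as the present one. However, we have made a detailed comparison only with [PaP02], and claim no priority over these papers for the estimate itself or for the two refinements.

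### 1.3 Preview

Section 2 describes the equilibrium problem, and Section 3 proves the estimate for the forces. Section 4 states the design problems, proves the main theorem and gives an example. Section 5 contains concluding remarks.

## 2 The equilibrium problem

### 2.1 Minimum complementary energy

The structure has $N$ parts, which may be bars, finite elements or cables. A *design* is a vector $z\in\mathbb R^N_+$ of volumes. We write $\mathcal I(z):=\{i\mid z_i>0\}$ and call the remaining parts *voids*.

Part $i$ has a force vector $p_i\in\mathbb R^{d_i}$, a kinematic matrix $B_i\in\mathbb R^{d_i\times n}$, and a symmetric positive definite elasticity matrix $E_i$. Stacking the $p_i$ and the $B_i$ gives $p$ and $B$. The cables form an index set $\mathcal K$; each has $d_i=1$ and a slack $g_i\in\mathbb R$.

The rigid supports, if any, are described by a matrix $C$, a vector $h$ of gaps and a vector $\lambda$ of contact forces. As in [PaP02], we assume that $CC^T=I$. All norms are Euclidean, and $\mathbf 1$ is the vector of ones.

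An *equilibrium* of $z$ under the load $f\in\mathbb R^n$ is a solution $y=(p,\lambda)$ to

$$
(\mathcal C)_z(f)\quad\left\{
\begin{array}{ll}
\displaystyle\min_y & \displaystyle\mathcal E(z,y):=\sum_{i\in\mathcal I(z)}\frac{p_i^TE_i^{-1}p_i}{2z_i}+\sum_{i\in\mathcal K}g_ip_i+h^T\lambda,\\[3ex]
\text{s.t.} & B^Tp+C^T\lambda=f,\qquad \lambda\ge0,\\
& p_i\ge0\ \ (i\in\mathcal K),\qquad p_i=0\ \ (i\notin\mathcal I(z)).
\end{array}\right.
$$

This is the problem $(\mathcal C)_{(x,X)}$ of [PaP02], with $z=(x,X)$, $p=(s,S)$, $C=C_1$ and $h=g_1$. For their cable $j$, the data $(B_i,E_i,g_i)$ are $(\gamma_j^T,\,E_c/L_j^2,\,(g_2)_j)$.

Multiplying the force balance by $C$ shows that every feasible point satisfies

$$
\lambda=C(f-B^Tp). \tag{1}
$$

### 2.2 Optimality conditions

Define the material laws $\varphi_i(t):=E_it$ for $i\notin\mathcal K$, and $\varphi_i(t):=E_i\max\{t-g_i,0\}$ for $i\in\mathcal K$.

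**Lemma 2.1** (Existence of forces and displacements). *If $(\mathcal C)_z(f)$ has a feasible point, then it has a unique solution $(p,\lambda)$, and there is a displacement $u\in\mathbb R^n$ such that*

$$
p_i=z_i\,\varphi_i(B_iu),\qquad i=1,\dots,N, \tag{2}
$$

$$
Cu\le h,\qquad \lambda^T(Cu-h)=0. \tag{3}
$$

**Proof.** Eliminate $\lambda$ by (1) and delete the void forces. What remains is a quadratic function with positive definite Hessian on a nonempty closed polyhedron, so it has a unique minimizer.

The constraints of $(\mathcal C)_z(f)$ are linear, so Lagrange multipliers exist. Let $u$ be the multiplier of the force balance. Stationarity in $\lambda\ge0$ gives (3). For $i\in\mathcal I(z)\setminus\mathcal K$, stationarity in $p_i$ gives (2). For $i\in\mathcal I(z)\cap\mathcal K$ it gives $p_i/(z_iE_i)\ge B_iu-g_i$, with equality if $p_i>0$, which is again (2). For a void, both sides of (2) vanish. ■

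## 3 Continuity of the design–to–force mapping

The load $f$ is fixed in this section.

**Theorem 3.1** (Calmness of the equilibrium forces). *Let the design $z\ge0$ have the equilibrium $y$. Then there is a constant $\kappa$ such that*

$$
\|y'-y\|\le\kappa\,\|z'-z\|
$$

*whenever $y'$ is the equilibrium of a design $z'\ge0$.*

**Proof.** An orthogonal change of coordinates in each $\mathbb R^{d_i}$ makes $E_i$ diagonal and preserves norms. Then (2) splits into scalar equations $p_a=z_a\varphi_a(B_au)$. Here $B_a$ is a row of $B$, $z_a$ is the volume of the part containing the component $a$, and $\varphi_a:\mathbb R\to\mathbb R$ is nondecreasing.

Suppose that no $\kappa$ exists. Then there are designs $z^k$ with equilibria $y^k$ such that

$$
t_k:=\|y^k-y\|>k\,\|z^k-z\|.
$$

Along a subsequence, $(y^k-y)/t_k$ converges to a unit vector $(q,\mu)$. All the equilibria balance the same load, so $B^Tq+C^T\mu=0$. In particular $\mu=-CB^Tq$, and hence $q\ne0$.

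Take displacements $u$ and $u^k$ from Lemma 2.1, and let $C_j$ denote the rows of $C$. Multiplying $B^Tq+C^T\mu=0$ by $u^k-u$ gives the virtual work equation

$$
\sum_a q_a\,B_a(u^k-u)+\sum_j\mu_j\,C_j(u^k-u)=0. \tag{4}
$$

We determine the signs of its terms for large $k$. By (2),

$$
\frac{z_a^k}{t_k}\Big[\varphi_a(B_au^k)-\varphi_a(B_au)\Big]
=\frac{p_a^k-p_a}{t_k}-\frac{z_a^k-z_a}{t_k}\,\varphi_a(B_au)\;\longrightarrow\;q_a .
$$

If $q_a\neq0$, the left-hand side therefore eventually has the strict sign of $q_a$. Since $z_a^k\ge0$ and $\varphi_a$ is nondecreasing, so does $B_a(u^k-u)$. Thus every term of the first sum with $q_a\ne0$ is positive.

If $\mu_j>0$, then eventually $\lambda_j^k>\lambda_j\ge0$, and (3) gives $C_ju^k=h_j\ge C_ju$. If $\mu_j<0$, then eventually $\lambda_j>\lambda^k_j\ge0$, and (3) gives $C_ju=h_j\ge C_ju^k$. Thus every term of the second sum is nonnegative.

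Since $q\ne0$, the left-hand side of (4) is positive for large $k$, a contradiction. ■

The displacements $u^k$ need not be bounded, since only the signs in (4) are used.

**Corollary 3.1** (Limits of equilibria). *Let $y^k$ be the equilibrium of $z^k$, and let $(z^k,y^k)\to(z,y)$. If $p_i=0$ for every void $i$ of $z$, then $y$ is the equilibrium of $z$.*

**Proof.** The point $y$ is feasible in $(\mathcal C)_z(f)$, so $z$ has an equilibrium by Lemma 2.1. By Theorem 3.1, this equilibrium is the limit of $y^k$. ■

## 4 Optimal design of trusses and sheets

### 4.1 The design optimization models

As in [PaP02], the stochastic load is discretized into finitely many cases $f^\ell$, $\ell\in\mathcal L$, with weights $\rho_\ell>0$. We write $\tilde y=(y^\ell)_{\ell\in\mathcal L}$, and similarly $\tilde p$. The variable in each design problem is $\xi=(z,\tilde y)$, subject to

$$
y^\ell\ \text{solves}\ (\mathcal C)_z(f^\ell),\qquad\ell\in\mathcal L. \tag{5}
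$$

We define two families of problems, indexed by $\varepsilon\ge0$. In both, $\varepsilon=0$ gives the unperturbed problem.

**Minimum weight.** Let $Z\subseteq\mathbb R^N_+$ be closed, and let $w_i>0$ and $\bar\sigma_i\ge0$. Let $\delta=\delta(\varepsilon)$ be positive for $\varepsilon>0$, with $\delta(0)=0$ and

$$
\delta(\varepsilon)/\varepsilon\to0\qquad\text{as }\varepsilon\to0. \tag{6}
$$

The problem is

$$
(\mathcal W_\varepsilon)\quad\left\{
\begin{array}{ll}
\min & w^Tz,\\
\text{s.t.} & z\in Z_\varepsilon:=Z+\delta\mathbf 1,\quad\text{(5) holds},\\
& \|p_i^\ell\|\le\bar\sigma_iz_i+\varepsilon\quad\text{for all }i,\ell .
\end{array}\right.
$$

**Energy-type objectives.** Let $Z\subseteq\mathbb R^N_+$ be compact, let the matrices $M_i$ be symmetric and positive definite, and let $b$ be a fixed vector. The problem is

$$
(\mathcal J_\varepsilon)\quad\left\{
\begin{array}{ll}
\min & \displaystyle\sum_{\ell\in\mathcal L}\rho_\ell\Big(\sum_{i\in\mathcal I(z)}\frac{(p_i^\ell)^TM_ip_i^\ell}{z_i}+b^Ty^\ell\Big),\\[3ex]
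\text{s.t.} & z\in Z_\varepsilon,\quad\text{(5) holds}.
\end{array}\right.
$$

Here we put $\delta:=\varepsilon$ and $Z_0:=Z$. For $\varepsilon>0$ we allow either of two perturbations:

- the *shift* $Z_\varepsilon:=Z+\varepsilon\mathbf 1$;
- the *truncation* $Z_\varepsilon:=\{z\in Z\mid z\ge\varepsilon\mathbf 1\}$, provided that $Z$ is convex and contains a strictly positive design $z^\circ$.

The three problems of [PaP02], and their perturbations, are the following special cases.

| Problem in [PaP02] | Family | Set $Z$ | Data |
|---|---|---|---|
| Compliance, $(\mathcal P_1)$ | $\mathcal J$, truncation | a box with two volume constraints | no contact, $M_i=\frac12E_i^{-1}$, $b^Ty=\sum_{i\in\mathcal K}g_ip_i$ |
| Weight, $(\mathcal P_2)$ | $\mathcal W$ | a box, possibly unbounded | no contact, $d_i=1$, $\delta=o(\varepsilon)$ |
| Effective stress, $(\mathcal P_3)$ | $\mathcal J$, shift | $\{z\ge0\mid\mathbf 1^Tz\le v\}$ | no cables, $M_i=M$, $b=0$ |

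In the first row, $z^\circ$ exists as soon as one perturbed problem is feasible, which Theorem 4.2 of [PaP02] presupposes. It plays no role when $\varepsilon=0$.

In [PaP02] the perturbed versions of $(\mathcal P_1)$ and $(\mathcal P_3)$ are written in displacements, through the principle of minimum potential energy. This gives the same problems. For $z>0$, that convex program and $(\mathcal C)_z(f)$ have the same optimality conditions, namely (2), (3), $\lambda\geq0$ and the force balance. These conditions also turn our objective terms into their displacement forms, which are, respectively,

$$
\mathcal E(z,y)=\tfrac12\Big(f^Tu+\sum_{i\in\mathcal K}g_ip_i\Big)
\qquad\text{and}\qquad
\frac{p_i^TMp_i}{z_i}=z_i\,u^TB_i^TE_iME_iB_iu .
$$

### 4.2 Existence of optimal designs and ε-perturbation

Let $(\mathcal D_\varepsilon)$ stand for either family. Denote its objective by $\Phi$, its optimal value by $\operatorname{val}(\varepsilon)$, and the solution set of $(\mathcal D_0)$ by $\mathrm{SOL}$.

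**Theorem 4.1** (Existence and convergence of optimal solutions). *Under the assumptions of Section 4.1, suppose that $(\mathcal D_0)$ has a feasible point.*

*(a) The set $\mathrm{SOL}$ is nonempty and compact, and $(\mathcal D_\varepsilon)$ has an optimal solution for every sufficiently small $\varepsilon>0$.*

*(b) Let $\xi_\varepsilon^*$ be any optimal solution to $(\mathcal D_\varepsilon)$. As $\varepsilon\to0$, the points $\xi^*_\varepsilon$ remain bounded, and*

$$
\min_{\xi\in\mathrm{SOL}}\|\xi_\varepsilon^*-\xi\|\to0,\qquad\operatorname{val}(\varepsilon)\to\operatorname{val}(0).
$$

*(c) As $\varepsilon\to0$, $\operatorname{val}(\varepsilon)\le\operatorname{val}(0)+O(\delta)$.*

**Proof.** *Step 1: compactness.* Suppose that either $\varepsilon_k=\bar\varepsilon$ for all $k$, or $\varepsilon_k\to\bar\varepsilon=0$. Let $\xi^k$ be feasible in $(\mathcal D_{\varepsilon_k})$, with $\Phi(\xi^k)$ bounded above. We claim that a subsequence converges to a feasible point $\xi$ of $(\mathcal D_{\bar\varepsilon})$, and that $\Phi(\xi)\le\liminf\Phi(\xi^k)$ along it.

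All constraints other than (5) pass to limits. By (1) and Corollary 3.1, feasibility will therefore follow once we show that $(z^k,\tilde p^k)$ is bounded and that the forces in the voids of a limit design vanish.

For $\mathcal W$, the weight bounds $z^k$, and the stress constraints then bound $\tilde p^k$. A limit design can have a void only if $\bar\varepsilon=0$, and then its stress constraint reads $\|p_i^\ell\|\le0$. The objective is continuous.

For $\mathcal J$, the designs are bounded. Hence the quadratic part of $\Phi(\xi^k)$ is at least $c\|\tilde p^k\|^2$ for some fixed $c>0$, while the other part is affine in $\tilde p^k$ by (1). It follows that $\tilde p^k$ is bounded, and then that each quadratic term is bounded. Thus $\|p_i^{\ell,k}\|^2\le c'z_i^k$ for some fixed $c'$, so the void forces vanish in the limit. The linear terms and the terms with $i\in\mathcal I(z)$ converge, and the remaining terms are nonnegative. This gives the inequality for $\Phi$.

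*Step 2: comparison designs.* Let $\xi=(z,\tilde y)$ be feasible in $(\mathcal D_0)$. We claim that, for small $\varepsilon>0$, the problem $(\mathcal D_\varepsilon)$ has a feasible point $\xi_\varepsilon$ with $\Phi(\xi_\varepsilon)=\Phi(\xi)+O(\delta)$.

Take $z_\varepsilon:=z+\delta\mathbf 1$, except in the case of truncation, where we take $z_\varepsilon:=(1-\theta)z+\theta z^\circ$ with $\theta:=\varepsilon/\min_iz_i^\circ$. In either case

$$
z_\varepsilon\in Z_\varepsilon,\qquad z_\varepsilon\ge\delta\mathbf 1,\qquad z_\varepsilon=z+O(\delta).
$$

Since $z_\varepsilon$ has no voids, $y^\ell$ is feasible in $(\mathcal C)_{z_\varepsilon}(f^\ell)$. So $z_\varepsilon$ has equilibria $\tilde y_\varepsilon$, and Theorem 3.1 gives $\tilde y_\varepsilon=\tilde y+O(\delta)$. Put $\xi_\varepsilon:=(z_\varepsilon,\tilde y_\varepsilon)$.

For $\mathcal W$, the weight changes by $O(\delta)$, and (6) gives, for small $\varepsilon$,

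$$
\|p^\ell_{\varepsilon,i}\|\le\bar\sigma_iz_i+O(\delta)\le\bar\sigma_iz_{\varepsilon,i}+\varepsilon .
$$

For $\mathcal J$, the linear terms and the terms with $i\in\mathcal I(z)$ are smooth near $\xi$, so they change by $O(\delta)$. Each void of $z$ contributes $O(\delta^2)/\delta=O(\delta)$.

*Step 3: conclusion.* By Step 2, $(\mathcal D_\varepsilon)$ is feasible for all small $\varepsilon\ge0$. Apply Step 1, with $\varepsilon$ fixed, to a minimizing sequence and to an arbitrary sequence in $\mathrm{SOL}$. This proves (a). Step 2 with $\xi\in\mathrm{SOL}$ proves (c).

Now let $\varepsilon_k\to0$. By (c) and Step 1, a subsequence of $\xi^*_{\varepsilon_k}$ converges to a feasible point $\xi$ of $(\mathcal D_0)$, and along it

$$
\operatorname{val}(0)\le\Phi(\xi)\le\liminf\operatorname{val}(\varepsilon_k)\le\limsup\operatorname{val}(\varepsilon_k)\le\operatorname{val}(0).
$$

So $\xi\in\mathrm{SOL}$ and the values converge. Every sequence $\varepsilon_k\to0$ has such a subsequence, which proves (b). ■

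For the three rows of the table, part (a) gives Theorems 4.1, 4.3 and 5.1 of [PaP02], and part (b) gives their Theorems 4.2, 4.4 and 5.2.

The two refinements of Section 1.2 are also included. No assumption was made on $\delta/\varepsilon^2$. When $v>0$, the effective stress problem may be perturbed by truncation, which leaves the constraint $\mathbf 1^Tz\le v$ unchanged.

### 4.3 Example: A bar and a cable in parallel

The one-dimensional structure of [PaP02, Section 4.2.4] shows that (6) cannot be weakened to $\delta=O(\varepsilon)$. Let part 1 be a bar and part 2 a cable without slack. Take $B_i=E_i=w_i=f=1$, $\bar\sigma=(1,\frac12)$ and $Z=\mathbb R^2_+$. The equilibrium forces are $p_i=z_i/(z_1+z_2)$.

For $\varepsilon=0$, the two stress constraints add up to $1\le z_1+z_2/2$. The optimal weight is therefore $1$, attained at $z=(1,0)$.

Now take $\delta=4\varepsilon$. Dividing the relaxed cable constraint by $z_2\ge4\varepsilon$ gives

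$$
\frac1{z_1+z_2}\le\frac12+\frac{\varepsilon}{z_2}\le\frac34 .
$$

Every feasible perturbed design thus has weight at least $4/3$, however small $\varepsilon>0$ is.

## 5 Concluding remarks and further research

Like the theorems it reproves, Theorem 4.1 concerns global optima, finitely many load cases, and the convergence of designs, forces and objective values. The auxiliary results of [PaP02] on displacements are not needed here and have not been reproved.

Once (2) is written in scalar form, the proof of Theorem 3.1 uses nothing about the material laws except their monotonicity. This suggests that the same approach may serve for trusses of nonlinearly elastic material. It would also be useful to know when the optimal designs themselves converge at a definite rate, since part (c) bounds only the optimal value, and only from above.
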